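# Tractable and Consistent Fusion of Diffusion Models Is a Mixture: An Arrow-Type Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which consistent ways of fusing pre-trained diffusion models can be carried out efficiently. A rule is consistent if it treats a latent attribute in the same way whatever independent attributes accompany it and however they are encoded, and if it preserves an attribute on which all models agree. Kullback–Leibler (KL) barycenters and mixtures are both consistent. We prove that every consistent rule that reads $2^{o(d)}$ bits from models in dimension $d$ is a mixture with fixed weights. Unless $\mathsf{NP}=\mathsf{RP}$, the same holds for polynomial-time rules that are given exact formulas for the scores. If the rule also keeps independent attributes independent, it must copy one fixed model, even when a sampling error of $0.49$ is allowed. A quantitative version shows that rejection sampling has the optimal exponent, even against algorithms that receive target data. For samplers that follow one noisy trajectory, such as score averaging, guidance and medians, we ask for consistency only on blocks of coordinates. Every such sampler either acts as a mixture or hallucinates.

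## 1 INTRODUCTION

This paper asks which methods of fusing pre-trained diffusion models can be both principled and fast. The question comes from ScoreFusion (Liu et al., 2025), which combines auxiliary models $p_1,\dots,p_k$ through their KL barycenter $p_\lambda\propto\prod_i p_i^{\lambda_i}$. Its authors want to fit a target from few samples, and to reach regions that each auxiliary rarely visits.

The barycenter suits these aims because it works attribute by attribute. Suppose that, under every auxiliary, a portrait is made of independent attributes such as pose, age and lighting. The barycenter fuses each of them separately, and so produces combinations that no auxiliary favors. It need not be told what the attributes are, since it commutes with every invertible encoding of the data.

Sampling it is the difficulty. Liu et al. average the auxiliary scores. However, noising does not commute with geometric means, and the averaged sampler generally has a different law (Du et al., 2023; Razafindralambo et al., 2026). Linear combinations of scores are exact for certain compositions of orthogonal features (Bradley et al., 2025). Particle methods remove the bias in the limit of many particles (Skreta et al., 2025a; Mattar and Freedman, 2026). Some particular targets are known to be hard, including geometric pools of graphical models (Pennock and Wellman, 1999) and diffusion posteriors (Gupta et al., 2024). Soiffer et al. (2026) conjecture that estimation error puts some geometric compositions beyond every inference-time method.

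Hardness of one target leaves room for another. Liu et al. themselves chose KL over Wasserstein barycenters for computational reasons. One might therefore hope for a different divergence, or a nonlinear rule with memory, that still works attribute by attribute and is cheap to run. We show that the only such rule picks one model at random.

Our conclusions have the form of Arrow's (1951) theorem and its relatives in opinion pooling. Commuting with all marginalizations forces a mixture (McConway, 1981). Preserving the independence of all pairs of events forces a pointwise pool to be a dictatorship (Lehrer and Wagner, 1983; Genest and Wagner, 1987). These axioms exclude the KL barycenter, whereas ours admit it. The closest axioms we know are those of Sandomirskiy and Tamuz (2023), who derive logit choice from consistency across unrelated decisions. Bartholdi et al. (1989) combined axioms with hardness for voting rules. Our proof bounds all rules directly, without characterizing them first, so it needs no continuity and tolerates constant error.

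We make three contributions.

- We classify the consistent rules that are tractable, with either oracle or white-box access to exact scores. They are the mixtures (Theorem 1). Those that preserve independence are the dictatorships (Corollary 1).
- We bound what computation can buy. Every finite family of auxiliaries has a representation in which $T$ queries raise the probability of a new sample by a factor of at most $O(T)$, however much target data is supplied (Theorem 2).
- We prove a second classification that involves no hidden encoding. It covers nonlinear rules with memory that follow one noisy trajectory (Theorem 3). Earlier analyses of where such samplers land treat specific rules, such as guidance (Chidambaram et al., 2024; Cao et al., 2026).

Section 2 gives the background, and Section 3 defines three classes of fusion methods. Section 4 states the results. Section 5 applies them to examples, and Section 6 concludes. The proofs are in the Supplementary Materials.

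## 2 PRELIMINARIES AND SETUP

### 2.1 Notations

The number of models $k\ge2$ is fixed, and $\Delta_k$ is the probability simplex. A *profile* $\mathbf p=(p_1,\dots,p_k)$ is a list of distributions on one space. It is a *finite profile* if the space is finite and all probabilities are positive rationals. Products $\mathbf p\otimes\mathbf r$ and pushforwards $\Psi_\#\mathbf p$ are taken model by model. We write $w\cdot\mathbf p=\sum_iw_ip_i$, and TV for total variation distance.

### 2.2 Pools and KL Barycenters

A *pool* $\Phi$ assigns to each finite profile a distribution on the same space. It is

- *unanimous* if $\Phi(p,\dots,p)=p$;
- *multiplicative* if $\Phi(\mathbf p\otimes\mathbf r)=\Phi(\mathbf p)\otimes\Phi(\mathbf r)$;
- a *dictatorship* if there is an $i$ with $\Phi(\mathbf p)=p_i$ for all $\mathbf p$.

For positive weights $\lambda\in\Delta_k$, the KL barycenter $p_\lambda$ minimizes $\sum_i\lambda_iD_{\rm KL}(\cdot\,\|\,p_i)$. It is unanimous and multiplicative, and it is not a dictatorship.

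### 2.3 Background on Diffusion Models

Let $\mu$ have compact support in $\mathbb R^d$. Let $\mathbb P_\mu$ be the law of $Y_u=uX+W_u$, $u\ge0$, where $X\sim\mu$ and $W$ is an independent Brownian motion. Put
$$h(u,y)=\int e^{\langle y,x\rangle-u|x|^2/2}\mu(dx),\qquad f(u,y)=\nabla_y\log h(u,y)=\mathbb E[X\mid Y_u=y].$$
Then $Y$ solves $dY_u=f(u,Y_u)\,du+dW_u$ for a new Brownian motion, and $Y_u/u\to X$. Up to a change of time and scale, this is the usual backward Ornstein–Uhlenbeck process (Montanari, 2023).

The *denoiser* $f$ is an affine function of the score, with coefficients that do not depend on $\mu$. Combining denoisers with weights that sum to one is therefore the same as combining scores. For a bounded measurable estimate $\tilde f$, the integrated score error is
$$\mathcal E(\mu,\tilde f)=\mathbb E_{\mathbb P_\mu}\int_0^\infty|\tilde f-f|^2(u,Y_u)\,du .$$

## 3 FUSION METHODS

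A fusion method receives models $\mu_1,\dots,\mu_k$ and returns a random point $\hat X$. In the first two classes below, the models live on $\{\pm1\}^d$.

**Oracle algorithms.** A query is addressed to one model and returns one bit. The bit may be any function of the query and that model. Queries are adaptive, and all other computation is free. An exact score vector rounded to $b$ bits per coordinate costs $db$ queries. Samples, likelihoods and Jacobians are obtained in the same way, so this class includes particle and MCMC correctors. Replacing each vertex by a small smooth bump gives compactly supported densities and does not affect the lower bounds.

**White-box algorithms.** Each model is given as a formula built from point masses on single coordinates by rational mixtures and independent products. Substituting $e^{\pm y_j-u/2}$ for the point masses evaluates $h$. The exact score at every noise level is thus an explicit formula. The algorithm may inspect and rewrite these formulas, as checkpoint merging or distillation would.

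**Single-trajectory samplers.** Given denoisers $\tilde f_1,\dots,\tilde f_k$ on $\mathbb R^d$, such a sampler runs
$$dY_u=b_u\,du+dW_u,\qquad Y_0=0,$$
and returns $\hat X=\lim_{u\to\infty}Y_u/u$, or $\bot$ if there is no limit. The drift $b_u$ is any progressively measurable function of a random seed and the history $(Y_s,\tilde f_1(s,Y_s),\dots,\tilde f_k(s,Y_s))_{s\le u}$. We require that it follow the models when they agree:
$$|b_u-\tilde f_1(u,Y_u)|\le\Lambda\max_i|\tilde f_i(u,Y_u)-\tilde f_1(u,Y_u)|.\tag{1}$$
The constant $\Lambda\ge1$ may depend on $d$. The drift is bounded, so Girsanov's theorem defines the law of $Y$.

This class contains the sampling phase of ScoreFusion, classifier-free guidance (Ho and Salimans, 2022), coordinatewise medians, and convex weights driven by running likelihoods (Skreta et al., 2025b).

## 4 IMPOSSIBILITY RESULTS

### 4.1 Fusion of Latent Attributes

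Assumption 1 says that the fused law of an attribute depends only on the models' laws for that attribute, provided that every model makes it independent of the rest.

**Assumption 1.** Let $\mathbf p$ be any finite profile on $\mathcal Z$. Let $\mathbf r$ be any rational profile on a finite set $\mathcal W$ whose supports have a common point. Let $\Psi:\mathcal Z\times\mathcal W\to\{\pm1\}^d$ be any injection, called the *encoder*. On input $\Psi_\#(\mathbf p\otimes\mathbf r)$, the law of the $\mathcal Z$-component of $\Psi^{-1}(\hat X)$ is within $\epsilon$ of $\Phi(\mathbf p)$ in TV. Points outside the image of $\Psi$ decode to $\bot$.

Exact samplers of KL barycenters and of mixtures satisfy this with $\epsilon=0$.

**Theorem 1.** *Let an algorithm satisfy Assumption 1 with a unanimous pool $\Phi$. Suppose that either*

*(a) it is an oracle algorithm making $2^{o(d)}$ queries, or*

*(b) it is a polynomial-time white-box algorithm and $\mathsf{NP}\ne\mathsf{RP}$.*

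*Then there is a single $w\in\Delta_k$ such that*
$$\mathrm{TV}\big(\Phi(\mathbf p),\,w\cdot\mathbf p\big)\le2\epsilon\qquad\text{for every finite profile }\mathbf p.$$
*In case (b), Assumption 1 is needed only for encoders that, together with their inverses, have Boolean circuits of size at most $d^2$.*

A mixture needs just one sample from one model, so the classification is exact when $\epsilon=0$.

**Corollary 1.** *If, in Theorem 1, $\Phi$ is also multiplicative and $\epsilon<1/2$, then $\Phi$ is a dictatorship.*

### 4.2 The Cost of Leaving the Mixture

The next result makes no consistency assumption. Take any finite profile $\mathbf P$ on $\mathcal Z$ and a finite set $F$ of positive integers. We add two independent attributes.

- The *background* $(g,j)$ has the same law under all models: $g$ is uniform on $F$, and $j$ is uniform on $\{1,\dots,g\}$.
- The *switch* $v\in\{0,\dots,k\}$ is uniform on $\{0,i\}$ under model $i$.

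On the resulting state space $\Omega$, the padded profile $\mathbf M$ is
$$M_i(z,g,j,v)=\frac{P_i(z)}{2|F|\,g}\,\mathbf 1\{v\in\{0,i\}\}.\tag{2}$$
Let $F^\circ$ be the set of $g\in F$ such that $gP_i(z')/P_i(z)\in F$ for all $i,z,z'$. For any $\eta>0$, Lemma 1 gives an $F$ with $|F^\circ|\ge(1-\eta)|F|$. An algorithm that preserves the shared background then almost always returns $g\in F^\circ$.

**Theorem 2.** *Let $2^d\ge2|\Omega|$, and let $\Psi:\Omega\to\{\pm1\}^d$ be a uniformly random injection. Let $\nu$ be a KL barycenter of $\Psi_\#\mathbf M$ with positive weights. An oracle algorithm that knows everything except $\Psi$ receives $n\ge0$ independent samples from $\nu$ and makes $T$ queries to $\Psi_\#\mathbf M$. Then, for every $z$,*
$$\Pr\big[\hat X\text{ is not one of the samples, and decodes to some }(z,g,j,v)\text{ with }g\in F^\circ\big]\le C_k(T+1)\max_iP_i(z),$$
*where $C_k$ depends only on $k$.*

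This gives the exact exponent for fusing many attributes.

**Corollary 2.** *Fix a finite profile $\mathbf p$ and positive weights $\lambda$ with $R=\min_iD_{\rm KL}(p_\lambda\|p_i)>0$. Fix $\eta,\delta>0$. In Theorem 2, take $\mathbf P=\mathbf p^{\otimes m}$, the set $F$ of Lemma 1, and $d=\lceil\log_22|\Omega|\rceil=O(m)$. Let $\hat\nu$ be the law of $\hat X$ given $\Psi$ and the samples. As $m\to\infty$:*

*(i) If $n=e^{o(m)}$ and $T\le e^{(R-\delta)m}$, every algorithm has $\mathbb E\,\mathrm{TV}(\nu,\hat\nu)\ge1-\eta-o(1)$.*

*(ii) With $n=0$ and $e^{(R+\delta)m}$ queries, rejection sampling achieves $\mathrm{TV}(\nu,\hat\nu)\to0$.*

Here the target is exactly a barycenter, its weights are known, and the scores have no estimation error. Liu et al. (2025) state a dimension-free guarantee for auxiliaries whose scores are bi-Lipschitz, which ours are not. Corollary 2 shows that, without some structural assumption, no algorithm has such a guarantee at subexponential cost.

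### 4.3 Single-Trajectory Samplers

Practical samplers depend on the coordinates, so we now drop the encoder. In this subsection, finite profiles live on finite subsets of Euclidean spaces. Assumption 2 asks for consistency only on a visible block of coordinates, in any unit of measurement.

**Assumption 2.** Let $\mathbf p,\mathbf r$ be finite profiles and let $s>0$. Suppose that under $\mu_i$ one block of coordinates is $sZ$ with $Z\sim p_i$, while the other coordinates are independent of it and have law $r_i$. With exact denoisers, the law of that block of $\hat X/s$ is within $\epsilon$ of $\Phi(\mathbf p)$ in TV.

A sequence of profiles $\boldsymbol\mu^n$ is *mutually contiguous* if, for all events $A_n$, the convergence $\mu_i^n(A_n)\to0$ for one $i$ implies it for all $i$. Such models agree on what is essentially impossible. Assumption 3 asks the sampler to respect this agreement, and we say that it *hallucinates* otherwise.

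**Assumption 3.** Let $\boldsymbol\mu^n$ be mutually contiguous finite profiles, in any dimensions, with estimated denoisers satisfying $\max_i\mathcal E(\mu_i^n,\tilde f_i^n)\to0$. If $\max_i\mu_i^n(A_n)\to0$, then $\Pr[\hat X^n\in A_n]\to0$.

**Theorem 3.** *If a single-trajectory sampler satisfies Assumptions 2 and 3, then there is a single $w\in\Delta_k$ such that*
$$\mathrm{TV}\big(\Phi(\mathbf p),\,w\cdot\mathbf p\big)\le\epsilon\qquad\text{for every finite profile }\mathbf p.$$
*If $\Phi$ is also multiplicative and $\epsilon<1$, it is a dictatorship. Conversely, every mixture has a single-trajectory sampler that satisfies both assumptions with $\epsilon=0$.*

## 5 EXAMPLES

### 5.1 Averaging, Guidance and Medians

Consider the drift $\sum_i\lambda_if_i$ with real weights summing to one, or the coordinatewise median. The dynamics decouple over independent blocks and commute with Brownian scaling. By Lemma 5, the output lies in the common support. Hence Assumption 2 holds with $\epsilon=0$ and a multiplicative pool.

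The median is symmetric in the models, so it is not a dictatorship. For the linear rule, take $p_i(x)\propto e^{a_ix}$ on $\{\pm1\}$, so that $f_i=\tanh(y+a_i)$. The scale function of the resulting diffusion gives
$$\Pr[\hat X=1]=\frac{\int_{-\infty}^0\prod_i\cosh(y+a_i)^{-2\lambda_i}\,dy}{\int_{-\infty}^{\infty}\prod_i\cosh(y+a_i)^{-2\lambda_i}\,dy}.$$
Its gradient in $a$ at $0$ is $\lambda/2$. The rule is therefore a dictatorship only when $\lambda$ is a standard basis vector.

By Theorem 3, the median and every other linear rule hallucinate. Remark 1 shows that this happens with exact scores and with probability arbitrarily close to one.

### 5.2 Splicing Visible Blocks

Theorem 3 needs its restriction on the sampler. The mixed second derivatives of $\log h_i(1,\cdot)$ are real analytic. One exact Jacobian of each denoiser, at a Gaussian random point, therefore shows almost surely which of them vanish identically. This reveals the finest partition of the coordinates into blocks that are independent under every model.

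Now draw one sample from each model, and copy each block from an independently and uniformly chosen sample. This rule satisfies Assumption 2 with a symmetric, multiplicative pool. With exact scores it does not hallucinate. Indeed, if all $k$ samples came from $\mu_1$, the output would have law $\mu_1$, and $\bigotimes_i\mu_i^n$ is contiguous to $(\mu_1^n)^{\otimes k}$. Theorem 1 shows that no efficient rule can do the same for hidden attributes.

## 6 CONCLUSION

The KL barycenter fuses hidden independent attributes separately, and no tractable rule other than a dictatorship does so. A tractable, consistent rule must pick one model at random. A single-trajectory sampler that is consistent on visible blocks must do the same or hallucinate.

These are worst-case results. Theorems 1 and 2 use encoders that hide the attributes. Theorem 3 uses blocks at widely separated scales and does not cover deterministic samplers. Positive guarantees for fusion must rely on the representation, and it remains open which natural classes of encoders suffice.

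## References

- Alon, N., Matias, Y., and Szegedy, M. (1999). The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.* 58.
- Arrow, K. J. (1951). *Social Choice and Individual Values.* Wiley.
- Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.* 68.
- Bartholdi, J., Tovey, C., and Trick, M. (1989). Voting schemes for which it can be difficult to tell who won the election. *Soc. Choice Welf.* 6.
- Bradley, A., et al. (2025). Mechanisms of projective composition of diffusion models. *ICML.*
- Cao, R., Wu, Y., and Chandramoorthy, N. (2026). On the robustness of distribution support under diffusion guidance. arXiv:2605.07220.
- Chidambaram, M., Gatmiry, K., Chen, S., Lee, H., and Lu, J. (2024). What does guidance do? A fine-grained analysis in a simple setting. arXiv:2409.13074.
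- Cover, T. M. (1973). Enumerative source encoding. *IEEE Trans. Inf. Theory* 19.
- Du, Y., et al. (2023). Reduce, reuse, recycle: Compositional generation with energy-based diffusion models and MCMC. *ICML.*
- Genest, C., and Wagner, C. (1987). Further evidence against independence preservation in expert judgement synthesis. *Aequationes Math.* 32.
- Gupta, S., Jalal, A., Parulekar, A., Price, E., and Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. *ICML.*
- Ho, J., and Salimans, T. (2022). Classifier-free diffusion guidance. arXiv:2207.12598.
- Kakutani, S. (1948). On equivalence of infinite product measures. *Ann. Math.* 49.
- Lehrer, K., and Wagner, C. (1983). Probability amalgamation and the independence issue. *Synthese* 55.
- Liu, H., Ye, J. T., Blanchet, J., and Si, N. (2025). ScoreFusion: Fusing score-based generative models via Kullback–Leibler barycenters. *AISTATS.* arXiv:2406.19619.
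- Mattar, W., and Freedman, D. (2026). Composing and steering diffusion models with generalized Feynman–Kac correctors. arXiv:2610.40383.
- McConway, K. J. (1981). Marginalization and linear opinion pools. *J. Amer. Statist. Assoc.* 76.
- Montanari, A. (2023). Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
- Pennock, D., and Wellman, M. (1999). Graphical representations of consensus belief. *UAI.*
- Razafindralambo, R., Sun, R., Precioso, F., Garreau, D., and Mattei, P.-A. (2026). When are two scores better than one? Investigating ensembles of diffusion models. arXiv:2601.11444.
- Sandomirskiy, F., and Tamuz, O. (2023). Decomposable stochastic choice. Preprint.
- Skreta, M., et al. (2025a). Feynman–Kac correctors in diffusion: Annealing, guidance, and product of experts. *ICML.*
- Skreta, M., et al. (2025b). The superposition of diffusion models using the Itô density estimator. *ICLR.*
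- Soiffer, D., Squires, C., Guan, Y., Hartford, J., and Ravikumar, P. (2026). Catastrophic compositional generation: Why vanilla diffusion models fail to extrapolate. arXiv:2606.23920.
- Valiant, L., and Vazirani, V. (1986). NP is as easy as detecting unique solutions. *Theor. Comput. Sci.* 47.
- van Dam, W., and Hayden, P. (2003). Universal entanglement transformations without communication. *Phys. Rev. A* 67.

# Supplementary Materials

Section A proves the results on oracle and white-box algorithms. Section B proves Theorem 3.

## A PROOF OF RESULTS IN SECTIONS 4.1 AND 4.2

### A.1 Preliminaries and Basic Tools

We use two published results.

**Fact 1** (Alon et al., 1999; Bar-Yossef et al., 2004). Let $k$ players hold sets $S_i\subseteq\{1,\dots,N\}$. The sets are promised either to be pairwise disjoint, or to satisfy $S_i\cap S_l=\{x^*\}$ for one $x^*$ and all $i\ne l$. Every public-coin blackboard protocol that distinguishes these cases with error at most $1/3$ uses at least $c_kN$ bits, where $c_k>0$.

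**Fact 2** (Valiant and Vazirani, 1986). If a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable CNF formula with probability bounded away from zero, then $\mathsf{NP}=\mathsf{RP}$.

We need some terms for the padded profile (2).

- The *$i$-level* of a state is $P_i(z)/g$.
- A *cell* is a maximal set of states on which $(M_1,\dots,M_k)$ is constant. The switch is constant on a cell. The cell is *common* if $v=0$ and *private to $i$* if $v=i$.
- A cell is *regular* if it contains a state with $g\in F^\circ$.
- Points $z,z'$ lie in the same *class* if $P_i(z')/P_i(z)$ does not depend on $i$. For a class $c$, the law $P^c=P_i(\cdot\mid c)$ does not depend on $i$.

The background makes the probability of a state under a single model uninformative about $z$. It is a classical analogue of the embezzling states of van Dam and Hayden (2003).

**Lemma 1.**

*(i) Fix a finite profile $\mathbf p$ and $\eta>0$. For $\mathbf P=\mathbf p^{\otimes m}$, $m\ge1$, there is an explicit $F$ with $|F^\circ|\ge(1-\eta)|F|$, with $|F|$ polynomial in $m$, and with $\log|\Omega|=O(m)$.*

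*(ii) A regular cell private to $i$, of $i$-level $t$, has $1/t$ states. Under its uniform law, $z\sim P_i$.*

*(iii) Under the uniform law on a regular common cell, $z\sim P^c$ for some class $c$.*

*Proof.* (i) Choose $s\ge1$ primes and an integer $K\ge1$ such that every ratio $p_i(a)/p_i(a')$ is a product of these primes with exponents in $[-K,K]$. Let $F$ consist of their products with exponents in $\{0,\dots,L-1\}$, where $L=\lceil2sKm/\eta\rceil$. If all exponents of $g$ lie in $[Km,L-1-Km]$, then $g\in F^\circ$. This excludes a fraction of at most $2sKm/L\le\eta$. Finally, $|F|=L^s$ and $\log\max F=O(m)$.

(ii) Let $(z,g,j,i)$ lie in the cell, with $g\in F^\circ$. A state $(z',g',j',i)$ lies in the cell exactly when $g'=P_i(z')/t=gP_i(z')/P_i(z)$. This number belongs to $F$ for every $z'$. So each $z'$ occurs $P_i(z')/t$ times.

(iii) Now $g'=gP_i(z')/P_i(z)$ must hold for all $i$. This is possible exactly when $z'$ is in the class of $z$. Each such $z'$ occurs $g'$ times, and $g'$ is proportional to $P_1(z')$. ∎

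The next lemma hides the common states of rare classes inside a set intersection.

**Lemma 2.** *Let $\mathcal C\subseteq\mathcal Z$ and $N\in\mathbb N$ satisfy $(N-1)\max_iP_i(\mathcal C)\le1$. Let $H$ be a set of states that lie in regular common cells and have $z\in\mathcal C$. Then $(N-1)|H|\le|\Omega|$.*

*For a finite set $\mathcal S$, put $\Omega'=(\Omega\setminus H)\sqcup(H\times\mathcal S)$. For each $i$ and each $S\subseteq\mathcal S$ with $1\le|S|\le N$, there is a distribution $M_i^S$ on $\Omega'$ with the following property. If $S_i\cap S_l=\{x^*\}$ for all $i\ne l$, then there is an injection $\iota:\Omega\to\Omega'$ such that*

- *$\iota_\#M_i=M_i^{S_i}$ for all $i$;*
- *$\iota(\omega)=(\omega,x^*)$ for $\omega\in H$;*
- *$\iota$ fixes every other state with $v=0$.*

*Proof.* For each $\omega\in H$ and each $i$, reserve $N-1$ *decoys*: states with $v=i$ and the same $i$-level as $\omega$. They can all be chosen distinct. To see this, fix an $i$-level $t$ that occurs in $H$. At most $P_i(\mathcal C)/t$ states of $H$ have this level. The cell private to $i$ of level $t$ is regular, because changing the switch from $0$ to $i$ does not change $g$. By Lemma 1(ii), it has $1/t\ge(N-1)P_i(\mathcal C)/t$ states. Distinctness gives $(N-1)|H|\le|\Omega|$.

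On $H\times\mathcal S$, set $M_i^S(\omega,x)=M_i(\omega)\mathbf 1\{x\in S\}$. On $\Omega\setminus H$, set $M_i^S=M_i$, except that it vanishes on the first $|S|-1$ decoys of each pair $(\omega,i)$. The total mass is unchanged.

Let $\iota$ send $\omega\in H$ to $(\omega,x^*)$. Let it send the first $|S_i|-1$ decoys of $(\omega,i)$ bijectively to $\{\omega\}\times(S_i\setminus\{x^*\})$, and fix all other states. The sets $S_i\setminus\{x^*\}$ are disjoint, so $\iota$ is injective and preserves all $k$ probabilities of each state. ∎

**Lemma 3.** *In the setting of Theorem 2, fix a class $c$. Let $\rho_c$ be the probability that $\hat X$ is not one of the samples and decodes to a state with $z\in c$ in a regular common cell. Then*
$$\rho_c\le\frac{4(T+k)}{c_k}\max_iP_i(c).$$

*Proof.* Assume $\rho_c>0$ and put $N=\lceil1/\max_iP_i(c)\rceil$. We solve the problem of Fact 1. The players first use $k$ bits to check that no set is empty. One round then proceeds as follows.

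1. With public coins, they draw $\omega_1,\dots,\omega_n$ from the barycenter of $\mathbf M$. These states have $v=0$.
2. They apply Lemma 2 with $\mathcal C=c$ and $\mathcal S=\{1,\dots,N\}$. The set $H$ contains all eligible states other than the $\omega_l$. Note that $|\Omega'|=|\Omega|+(N-1)|H|\le2^d$.
3. With public coins, they draw a uniform injection $\Psi':\Omega'\to\{\pm1\}^d$ and the algorithm's seed.
4. They run the algorithm on the models $\Psi'_\#M_i^{S_i}$ and the samples $\Psi'(\omega_l)$. Player $i$ answers the queries to model $i$. This costs $T$ bits.
5. If $\hat X=\Psi'(\omega,x)$ with $\omega\in H$, they use $k$ bits to test whether $x$ lies in every $S_i$, and accept if so.

Disjoint sets are never accepted. In the intersecting case, $\Psi=\Psi'\circ\iota$ is a uniform injection independent of the $\omega_l$, and $\Psi(\omega_l)=\Psi'(\omega_l)$. The algorithm thus sees exactly the input of Theorem 2, and the round accepts with probability $\rho_c$.

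After $\lceil2/\rho_c\rceil\le3/\rho_c$ rounds, the error is at most $e^{-2}$. Hence $c_kN\le k+3(T+k)/\rho_c\le4(T+k)/\rho_c$. ∎

### A.2 Proof of Theorem 1

We first show that a rule far from every mixture must output states from rare classes.

**Lemma 4.** *Let an algorithm satisfy Assumption 1 with a unanimous pool, and suppose that the conclusion of Theorem 1 fails. Then there are a finite profile $\mathbf p$ and $\eta>0$ with the following property.*

*For any $m$, pad $\mathbf P=\mathbf p^{\otimes m}$ as in Lemma 1(i), and call a class rare if $\max_iP_i(c)<e^{-2\eta^2m}$. For every encoder $\Psi$, on input $\Psi_\#\mathbf M$, the output decodes with probability at least $\eta$ to a regular common cell of a rare class.*

*Proof.* The closed sets $\{w\in\Delta_k:\mathrm{TV}(\Phi(\mathbf q),w\cdot\mathbf q)\le2\epsilon\}$ have empty intersection. By compactness, there are finite profiles $\mathbf p^1,\dots,\mathbf p^A$ and $\eta>0$ such that
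$$\max_a\mathrm{TV}\big(\Phi(\mathbf p^a),w\cdot\mathbf p^a\big)\ge2\epsilon+3\eta\qquad\text{for all }w\in\Delta_k.\tag{3}$$
Let $\mathbf p=\bigotimes_a\mathbf p^a$. Thus $z$ is a word of $m$ letters, each with $A$ components. Put $\hat\omega=\Psi^{-1}(\hat X)$, and let $\rho$ be the probability in the statement.

Apply Assumption 1 to the background. By unanimity, $\hat\omega$ has $g\in F^\circ$, and so lies in a regular cell, with probability at least $1-\epsilon-\eta$.

Number the states in each cell, and let $\sigma$ shift each cell cyclically by a uniform random amount. For every value of $\sigma$, the encoder $\Psi\circ\sigma^{-1}$ produces the same input as $\Psi$ and decodes the output as $\sigma(\hat\omega)$. By Assumption 1 and convexity, component $a$ of the first letter of $\sigma(\hat\omega)$ has law within $\epsilon$ of $\Phi(\mathbf p^a)$.

Given the cell of $\hat\omega$, the state $\sigma(\hat\omega)$ is uniform on that cell. We use Lemma 1 in two cases.

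- If the cell is regular and private to $i$, the first letter has law $p_i$.
- If the cell is regular and common, and its class $c$ is not rare, then $D_{\rm KL}(P^c\|p_i^{\otimes m})=-\log P_i(c)\le2\eta^2m$ for some $i$. The law $P^c$ is exchangeable, and relative entropy to a product measure is superadditive. So the first letter has relative entropy at most $2\eta^2$ to $p_i$. By Pinsker's inequality, it is within $\eta$ of $p_i$.

All other outcomes have total probability at most $\epsilon+\eta+\rho$. The first letter therefore has law within $\epsilon+2\eta+\rho$ of some $w\cdot\mathbf p$. Taking component $a$ gives $\mathrm{TV}(\Phi(\mathbf p^a),w\cdot\mathbf p^a)\le2\epsilon+2\eta+\rho$ for every $a$. By (3), $\rho\ge\eta$. ∎

Suppose that the conclusion of Theorem 1 fails, and fix $\mathbf p$ and $\eta$ from Lemma 4. The class of a word is determined by its letter counts, so there are polynomially many classes. The union $\mathcal C$ of the rare classes satisfies
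$$\max_iP_i(\mathcal C)\le\sum_{c\text{ rare}}\max_iP_i(c)\le\mathrm{poly}(m)\,e^{-2\eta^2m}.\tag{4}$$

**Case (a).** Take a uniform encoder with $d=\lceil\log_22|\Omega|\rceil=O(m)$, and take $n=0$. Lemmas 3 and 4 and (4) give
$$\eta\le(T+k)\,\mathrm{poly}(m)\,e^{-2\eta^2m}.$$
For large $m$ this contradicts $T=2^{o(d)}$.

**Case (b).** Let $\varphi$ be a CNF formula in $\ell$ variables with nonempty clauses. By repeating clauses, we may index them by $\mathbb Z_q$ for a prime $q\ge k$ of polynomial size. Let $\mathcal S$ be the set of arrays $x:\mathbb Z_q^2\to\{0,1\}^\ell$. Let $S_i$ consist of the arrays that, for every $t\in\mathbb Z_q$, are constant on the line $\{(a,b):b-ia=t\}$ with a value that satisfies clause $t$.

All $S_i$ have the same size $N\le2^{\ell q}$. Any two lines of different slopes meet. So for $i\ne l$, the set $S_i\cap S_l$ consists of the constant arrays whose value satisfies $\varphi$.

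By (4), we can choose $m=O(\ell q)$ with $N\max_iP_i(\mathcal C)\le1$. Apply Lemma 2 with $H$ equal to the union of the regular common cells of rare classes.

We check that formulas for the $M_i^{S_i}$ can be written in polynomial time. The cell of a state is determined by the letter counts of $z$, by $g$ and by $v$. So there are polynomially many cells, and their sizes and probabilities can be computed. Number the states of each cell, and take the decoys in consecutive runs from the top of each private cell. All decoys are used, since $|S_i|=N$.

Write a point of $\Omega'$ in binary as (cell name, number, array), with the zero array for points of $\Omega\setminus H$. Then $M_i^{S_i}$ is a rational mixture of polynomially many uniform laws on sets of the form
$$\{\text{name}\}\times\{0,\dots,G-1\}\times\{0\}\qquad\text{or}\qquad\{\text{name}\}\times\{0,\dots,G-1\}\times S_i.$$
Each interval is a disjoint union of $O(m)$ subcubes. The uniform law on $S_i$ is a product over lines. On each line, the solutions of one clause form at most $\ell$ disjoint subcubes, and a free bit repeated along the line is a mixture of two point masses. This gives the required formulas.

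If $\varphi$ has exactly one solution, Lemma 2 shows that this input equals $\iota_\#\mathbf M$. By Lemma 4, the output lies in $H\times\{x^*\}$ with probability at least $\eta$, and we read off the solution. Fact 2 then gives $\mathsf{NP}=\mathsf{RP}$, a contradiction.

It remains to bound the size of the encoders used, which are the maps $\iota\circ\sigma^{-1}$. Words with given letter counts can be converted to and from their ranks in polynomial time (Cover, 1973), and so can elements of $S_i$. With $x^*$ and the shifts hard-wired, these encoders and their inverses therefore have circuits of polynomial size. Appending polynomially many constant coordinates makes the size at most $d^2$. ∎

### A.3 Proof of Corollary 1

Apply Theorem 1 to $\mathbf p^{\otimes m}$. It gives $\mathrm{TV}(\Phi(\mathbf p)^{\otimes m},w\cdot\mathbf p^{\otimes m})\le2\epsilon<1$ for all $m$. By the law of large numbers, this distance tends to one unless $\Phi(\mathbf p)\in\{p_1,\dots,p_k\}$. So that inclusion holds for every $\mathbf p$.

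If $\Phi$ is not a dictatorship, choose for each $i$ a profile $\mathbf p^i$ with $\Phi(\mathbf p^i)\ne p^i_i$. For $\mathbf p=\bigotimes_i\mathbf p^i$, multiplicativity gives $\Phi(\mathbf p)\ne p_i$ for every $i$. This is a contradiction. ∎

### A.4 Proof of Theorem 2

Write the samples as $\Psi(\omega_l)$. The barycenter of $\mathbf M$ is constant on cells. So for every permutation $\sigma$ that preserves cells, the pair $(\Psi\circ\sigma^{-1},(\sigma\omega_l)_l)$ has the same law as $(\Psi,(\omega_l)_l)$ and produces the same input. Conditionally on the input and the output, $\Psi^{-1}(\hat X)$ is therefore uniform on its cell.

A state with $g\in F^\circ$ lies in a regular cell. Let $c$ be the class of $z$. By Lemma 1, the probability in Theorem 2 is at most
$$\rho_c\,P^c(z)+\sum_i\Pr[\text{the cell is regular and private to }i]\,P_i(z).$$
Since $P^c(z)\max_iP_i(c)=\max_iP_i(z)$, Lemma 3 bounds this by $\big(4(T+k)/c_k+1\big)\max_iP_i(z)$. ∎

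### A.5 Proof of Corollary 2

Let $Q=p_\lambda^{\otimes m}$. Under $\nu$, the word has law $Q$, the background has its shared law, and $v=0$.

(i) Let $A=\{z:\max_iP_i(z)\le e^{-(R-\delta/2)m}Q(z)\}$. By the law of large numbers, $Q(A)\to1$. Let $E$ be the set of points that are not samples and that decode to $z\in A$ and $g\in F^\circ$. The atoms of $\nu$ are exponentially small in $m$, so $\nu(E)\ge1-\eta-o(1)$. Theorem 2 gives $\mathbb E\,\hat\nu(E)\le C_k(T+1)e^{-(R-\delta/2)m}\to0$.

(ii) Let $i$ attain the minimum in $R$. Draw $x\sim\mu_i$ and query its probability under each model. Each probability takes at most $2^d$ values, so a round costs $O(kd)$ queries. The answers determine $\nu(x)/\mu_i(x)$, which equals $2Q(z)/P_i(z)$ when $v=0$.

Accept $x$ with probability $\min\{1,e^{-(R+\delta/2)m}\nu(x)/\mu_i(x)\}$. By the law of large numbers, the truncation affects a set of $\nu$-measure $o(1)$. So the accepted sample is within $o(1)$ of $\nu$, and each round succeeds with probability $(1-o(1))e^{-(R+\delta/2)m}$. The budget suffices with probability tending to one. ∎

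## B PROOF OF RESULTS IN SECTION 4.3

We present the sampler with attributes at widely separated scales, so that it meets them one at a time. If it is not a mixture, its infinite output sequence is not absolutely continuous with respect to the models, as in Kakutani (1948). We then make the models agree once the sequence leaves the offending null set. A trajectory that stays in this set never sees the change.

### B.1 Basic Lemmas

**Lemma 5.** *Suppose that $\mu_i\le B\mu_l$ for all $i,l$. Let $\mathbb Q$ be the path law of a single-trajectory sampler with exact denoisers. Then $D_{\rm KL}(\mathbb Q\|\mathbb P_{\mu_1})\le\exp(k\Lambda^2B^4)$. Consequently, for every event $A$,*
$$\mathbb Q(A)\le\frac{\exp(k\Lambda^2B^4)+1}{\log(1/\mathbb P_{\mu_1}(A))}.$$

*Proof.* Condition on the seed. Put $H_i=(h_i/h_1)(u,Y_u)\in[1/B,B]$, $e_i=H_i(f_i-f_1)$ and $c=b-f_1$. Itô's formula gives $dH_i=e_i\cdot(dW+c\,du)$. With $K=\Lambda^2B^2$, condition (1) gives $|c|^2\le K\sum_i|e_i|^2$.

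Let $\phi=\exp(K\sum_iH_i^2)$ and $a=\sum_iH_ie_i$. The drift of $\phi$ is
$$K\phi\Big(\sum_i|e_i|^2+2a\cdot c+2K|a|^2\Big)\ge K\phi\Big(\frac{|c|^2}{K}-\frac{|c|^2}{2K}\Big)\ge\frac{|c|^2}{2}.$$
All coefficients are bounded, and $\phi\le e^{KkB^2}$. Hence $\frac12\mathbb E_{\mathbb Q}\int_0^U|c|^2du\le e^{KkB^2}$ for every $U$. By Girsanov's theorem, the left side is the relative entropy on $[0,U]$. Let $U\to\infty$ and average over the seed. The last claim follows from data processing applied to $\mathbf 1_A$. ∎

Fix a finite profile $\mathbf p$ on a Euclidean set $\mathcal Z$, an integer $n$, and $\theta\in(0,1)$. Let $\kappa$ be a stopping time on $\mathcal Z^n$ with values in $\{1,\dots,n,\infty\}$. Define $\mu_i^\kappa$ as the law of $(\theta Z_1,\dots,\theta^nZ_n)$, where, given the earlier letters, $Z_j\sim p_i$ if $j\le\kappa$ and $Z_j\sim p_1$ otherwise. The choice $\kappa\equiv\infty$ gives the *product profile*.

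Write $y^j$ for block $j$ of $y$. Let $\hat z_j(u,y)$ be the point of $\mathcal Z$ nearest to $y^j/(\theta^ju)$, and put $u_j=\theta^{-2j-1}$.

We define an estimated denoiser $\tilde f_i^\kappa$. Its block $j$ is the exact denoiser of $\theta^jZ$ at $(u,y^j)$, for one of two priors on $Z$. The prior is $p_1$ if $u\ge u_{j-1}$ and the letters $\hat z_1(u,y),\dots,\hat z_{j-1}(u,y)$ imply $\kappa<j$. Otherwise it is $p_i$.

**Lemma 6.** *For fixed $\mathbf p$, $n$ and $\kappa$, we have $\mathcal E(\mu_i^\kappa,\tilde f_i^\kappa)\to0$ as $\theta\to0$.*

*Proof.* For block $j$, put $t=\theta^{2j}u$, and let $\tilde Z_t$ be block $j$ of $\tilde f_i^\kappa(u,Y_u)$ divided by $\theta^j$. By orthogonality, this block contributes
$$\int_0^\infty\Big(\mathbb E|\tilde Z_t-Z_j|^2-\operatorname{mmse}(Z_j\mid Y_u)\Big)\,dt,$$
where mmse is the minimum mean squared error.

Fix $t>0$ and take $\theta<t$, so that $u\ge u_{j-1}$. Earlier blocks have signal-to-noise ratio at least $t/\theta^2$, so they are decoded correctly with probability tending to one. In that case $\tilde Z_t=\mathbb E[Z_j\mid Z_{<j},Y_u^j]$. Thus
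$$\mathbb E|\tilde Z_t-Z_j|^2\le\operatorname{mmse}(Z_j\mid Z_{<j},Y_u^j)+o(1).$$
Later blocks have signal-to-noise ratio at most $t\theta^2$. Replacing them by pure noise changes the joint law by $o(1)$ in TV. Thus
$$\operatorname{mmse}(Z_j\mid Y_u)\ge\operatorname{mmse}(Z_j\mid Z_{<j},Y_u)\ge\operatorname{mmse}(Z_j\mid Z_{<j},Y_u^j)-o(1).$$
So the integrand tends to zero for each $t$.

Finally, suppose the true letter is $z$. Under either prior, the posterior probability of $z'\ne z$ is at most a constant times the square root of the likelihood ratio. That square root has mean $e^{-t|z-z'|^2/8}$. The integrand is therefore at most $Ce^{-t/C}$ uniformly in $\theta$, and dominated convergence applies. ∎

### B.2 Proof of Theorem 3

Fix finite profiles $\mathbf p^1,\dots,\mathbf p^A$, and let $\mathbf p$ be their product.

**Step 1: a limiting output law.** Let $\hat Z_j=\hat z_j(u_j,Y_{u_j})$. Let $\mathcal G$ be the event that, for every $j\le n$,
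$$\hat z_j(u,Y_u)=\hat Z_j\ \text{ for all }u\ge u_j,\qquad\text{and}\qquad Y_u^j/u\to\theta^j\hat Z_j.$$
Under the first model of the product profile, $Y_u^j/(\theta^ju)=Z_j+W'_t/t$, where $t=\theta^{2j}u$ and $W'$ is a Brownian motion. The condition $u\ge u_j$ means $t\ge1/\theta$. So under this model, the probability of $\mathcal G^c$ tends to zero as $\theta\to0$. The density ratios do not depend on $\theta$. By Lemma 5, the same convergence holds for the sampler run on the product profile.

There are finitely many stopping times on $\mathcal Z^n$. We can therefore choose $\theta_n$ so small that the sampler gives $\mathcal G^c$ probability at most $1/n$, and all errors in Lemma 6 are at most $1/n$.

Let $\rho_n$ be the law of $(\hat Z_j)_{j\le n}$ when the sampler is run on the product profile. Pass to a subsequence along which all finite-dimensional marginals converge to those of a law $\rho$ on $\mathcal Z^{\mathbb N}$. By Assumption 2, component $a$ of each letter has law within $\epsilon$ of $\Phi(\mathbf p^a)$ under $\rho$.

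**Step 2: $\rho\ll\sum_ip_i^{\otimes\mathbb N}$.** Suppose not. By inner regularity, there is a compact set $\mathcal K$ with $\rho(\mathcal K)=\beta>0$ that is null for every $p_i^{\otimes\mathbb N}$. Let $\tau$ be the first $j$ at which the prefix $(z_1,\dots,z_j)$ has no extension in $\mathcal K$. Then $\{\tau=\infty\}=\mathcal K$, so $\tau$ is almost surely finite under each $p_i^{\otimes\mathbb N}$.

For fixed $t$, we have $\rho_n(\tau>t)\to\rho(\tau>t)\ge\beta$. Choose $t_n\le n$ tending to infinity so slowly that $\liminf_n\rho_n(\tau>t_n)\ge\beta$.

Let $\kappa_n=\tau$ if $\tau\le t_n$, and $\kappa_n=\infty$ otherwise. Consider the models $\mu_i^n=\mu_i^{\kappa_n}$ with the estimates $\tilde f_i^{\kappa_n}$, whose errors are at most $1/n$. Put $B=\max_{i,l,z}p_i(z)/p_l(z)$. For every event $E$ and every $t\le t_n$,
$$\mu_l^n(E)\le B^t\mu_i^n(E)+p_l^{\otimes\mathbb N}(\tau>t).$$
So the models are mutually contiguous. Let $A_n$ be the set of support points whose letters satisfy $\tau>t_n$. Then $\mu_i^n(A_n)=p_i^{\otimes\mathbb N}(\tau>t_n)\to0$ for every $i$.

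Along any path in $\mathcal G\cap\{\tau(\hat Z)>t_n\}$, the estimates $\tilde f_i^{\kappa_n}$ equal the exact denoisers of the product profile at all times. For each seed, the sampler's drift along such a path is therefore the same for the two inputs.

Two Girsanov densities on $[0,U]$ agree almost surely on the event that their drifts agree on $[0,U]$. Letting $U\to\infty$ shows that the two path laws coincide on the event that the drifts always agree. On $\mathcal G\cap\{\tau(\hat Z)>t_n\}$ the output lies in $A_n$. Hence
$$\Pr[\hat X^n\in A_n]\ge\rho_n(\tau>t_n)-1/n\ge\beta-o(1).$$
This contradicts Assumption 3.

**Step 3: conclusion.** By Step 2, the empirical distribution of the letters converges $\rho$-almost surely to one of the $p_i$. Taking expectations, the averages of the one-letter marginals of $\rho$ converge to some $w\cdot\mathbf p$. By Step 1 and convexity, $\mathrm{TV}(\Phi(\mathbf p^a),w\cdot\mathbf p^a)\le\epsilon$ for all $a$. The finite list of profiles was arbitrary, so compactness of $\Delta_k$ gives one $w$ for all of them. The claim about dictatorships follows as in Section A.3.

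For the converse, draw $I\sim w$ and use the drift $\tilde f_I$. Assumption 2 is immediate. By Girsanov's theorem and Pinsker's inequality, the output given $I$ is within $\frac12\mathcal E(\mu_I,\tilde f_I)^{1/2}$ of $\mu_I$ in TV. This gives Assumption 3. ∎

**Remark 1.** For the non-dictatorial rules of Section 5.1, the argument of Section A.3 gives a profile with $\Phi(\mathbf p)\notin\{p_1,\dots,p_k\}$. Then $\rho=\Phi(\mathbf p)^{\otimes\mathbb N}$ is singular to every $p_i^{\otimes\mathbb N}$, so $\beta$ can be taken arbitrarily close to one.

The scores can also be taken exact, because these rules are Lipschitz functions of the current denoisers. Fix $n$ and $\kappa$, and let $J$ be the integrated squared difference between the exact and estimated drifts. The density ratios are bounded independently of $\theta$. So Lemmas 5 and 6 show that $J\to0$ in probability under the exact sampler as $\theta\to0$. Stopping when the integral reaches $\delta$ and applying Girsanov's theorem bounds the TV distance between the two samplers by $\Pr[J\ge\delta]+\sqrt\delta$. In Step 1 we may thus choose $\theta_n$ so that this distance is at most $1/n$ for every $\kappa$.
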